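# The Price of Conflict Avoidance in Multi-Objective Learning: A Tight $n^{-2/5}$ Rate for Smooth Convex Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic weighting methods such as MGDA follow a direction along which every training objective decreases. Chen, Fernando, Ying and Chen suggested that this conflict avoidance may cost the optimal $O(n^{-1/2})$ population risk, where $n$ is the sample size. We prove that it does, and we determine the cost. For any fixed number $M\ge2$ of smooth convex objectives, the worst-case population Pareto stationarity of optimally tuned MGDA is $\widetilde\Theta(n^{-2/5})$, while static weighting attains $\Theta(n^{-1/2})$. The lower bound uses two objectives in dimension $O(n)$. It covers all step sizes up to the inverse smoothness constant, all stopping rules, and all weighting rules that track the conflict-avoidant direction to accuracy about $1/n$. If such a method is trained to the error $n^{-1/2}$ that static weighting reaches, its population risk can be $\widetilde\Omega(n^{-1/3})$. The matching upper bound comes from a dimension-free generalization theorem for arbitrary data-dependent weights.

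**Keywords:** multi-objective learning, MGDA, generalization lower bounds, Pareto stationarity, stochastic convex optimization

## 1 Introduction

Multi-objective learning (MOL) fits one model to $M$ losses. *Static weighting* runs gradient descent on a fixed convex combination of the losses. *Dynamic weighting* chooses a new combination at every step. Its standard instance is the multiple-gradient descent algorithm, MGDA (Fliege and Svaiter, 2000; Désidéri, 2012). MGDA moves against the shortest convex combination of the gradients, which gives the *conflict-avoidant* (CA) direction. In experiments, however, dynamic weighting often tests no better than static weighting (Kurin et al., 2022; Xin et al., 2022).

Chen et al. (2023) explained this by a three-way trade-off among optimization, generalization and conflict avoidance. Their evidence consists of upper bounds on the risk that deteriorate when the weights move quickly. Their lower bounds on algorithmic stability do not give lower bounds on the risk. The trade-off could therefore have been an artifact of the analysis.

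> **Q1:** *Can following the CA direction force a worse statistical rate than static weighting, however the method is tuned?*

We answer yes, already for two smooth convex objectives. In this class gradient descent is stable and statistically optimal for each fixed weight, so the loss is caused by the choice of weights.

> **Q2:** *How large is the loss?*

We show that the rate becomes $n^{-2/5}$, up to logarithms. To reach population risk $\epsilon$, MGDA needs $\widetilde\Theta(\epsilon^{-5/2})$ examples and static weighting needs $\Theta(\epsilon^{-2})$. To our knowledge, this is the first separation between their statistical rates.

**Technical challenges.**

- **C1)** Every step with a fixed weight is non-expansive. With two objectives, all instability must pass through one scalar per step. We make the CA rule act as a ratchet that writes a checksum of the training set into the iterate.
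- **C2)** Instability does not by itself imply overfitting. We convert the checksum into a large population gradient that persists forever, while keeping every sample loss convex and smooth.
- **C3)** For the upper bound, stability and a union bound over weight sequences give a term $T^2/n$ after $T$ steps. The correct term is $T^{3/2}/n$. We obtain it by sparsifying the trajectory and controlling blocks of examples at all scales.

## 2 Problem Formulation and Target of Analysis

### 2.1 Preliminaries of MOL

Let $S=(z_1,\dots,z_n)$ be i.i.d. from $\mathcal D$, with $n\ge3$. Write $F_z=[f_{z,1},\dots,f_{z,M}]$, $F_S=\frac1n\sum_iF_{z_i}$ and $F=\mathbb E_zF_z$. The last two have components $f_{S,m}$ and $f_m$. Their gradients are $d\times M$ matrices, and $\Delta^M$ is the probability simplex.

**Assumption 1.** Each $f_{z,m}:\mathbb R^d\to\mathbb R$ is convex and $1$-smooth, that is, its gradient is $1$-Lipschitz.

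**Assumption 2.** $f_{z,m}(x)\ge f_{z,m}(0)$ whenever $\|x\|\ge1$.

Any smoothness constant and sublevel radius reduce to these by rescaling. A *problem* is a triple $(d,\mathcal D,F_z)$ satisfying both assumptions. The dimension is unrestricted. Throughout, $c,C$ denote positive absolute constants, and a tilde hides powers of $\log n$.

### 2.2 Target of analysis and error decomposition

Following Chen et al. (2023), we measure Pareto stationarity (PS) by
$$R_{\rm pop}(x)=\min_{\lambda\in\Delta^M}\|\nabla F(x)\lambda\|,\qquad R_{\rm opt}(x)=\min_{\lambda\in\Delta^M}\|\nabla F_S(x)\lambda\|.$$
The generalization error $R_{\rm gen}=R_{\rm pop}-R_{\rm opt}$ satisfies
$$|R_{\rm gen}(x)|\le\Gamma_S(x):=\max_m\|\nabla f_{S,m}(x)-\nabla f_m(x)\|.$$
The CA direction is $d(x)=-\nabla F_S(x)\lambda^*$, where $\lambda^*$ attains $R_{\rm opt}(x)$. It is unique. For every $d=-\nabla F_S(x)\lambda$ with $\lambda\in\Delta^M$, optimality gives
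$$\langle d,d(x)\rangle\ge\|d(x)\|^2,\qquad \|d-d(x)\|^2\le\|d\|^2-\|d(x)\|^2. \tag{2.1}$$

### 2.3 Dynamic weighting algorithms

**Definition 2.1.** A *run* is a sequence
$$x_0=0,\qquad x_{t+1}=x_t+\alpha_td_t,\qquad d_t=-\nabla F_S(x_t)\lambda_t,$$
with $\alpha_t\in(0,1]$ and $\lambda_t\in\Delta^M$. It is *$\delta$-CA* if $\|d_t-d(x_t)\|\le\delta$ for all $t$. A *dynamic weighting algorithm* produces a run and outputs one of its iterates. The weights, step sizes and output index may be randomized and may depend arbitrarily on $S$.

MGDA is the case $\delta=0$. Static weighting uses one weight chosen in advance.

**Lemma 2.1.** Let $F_Q=\mathbb E_{z\sim Q}F_z$ for a probability measure $Q$, and let $h=F_Q\nu$ with $\nu\ge0$ and $\|\nu\|_1\le1$. The map $x\mapsto x^+=x-\nabla h(x)$ is non-expansive, preserves the unit ball, and satisfies
$$\|x^+-y\|^2\le\|x-y\|^2-2\big(h(x^+)-h(y)\big)\quad\text{for all }y. \tag{2.2}$$
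Moreover, $\|\nabla f_{z,m}\|\le2$ on the unit ball.

*Proof.* Non-expansiveness is standard for convex $1$-smooth functions. Inequality (2.2) rearranges
$$h(x^+)\le h(x)-\tfrac12\|\nabla h(x)\|^2\le h(y)+\langle\nabla h(x),x-y\rangle-\tfrac12\|\nabla h(x)\|^2.$$
If $\|x^+\|\ge1$, then (2.2) with $y=0$ gives $\|x^+\|\le\|x\|$. Finally, apply Assumption 2 and smoothness at the unit vector opposite to $\nabla f_{z,m}(0)$. This gives $\|\nabla f_{z,m}(0)\|\le1/2$. ∎

## 3 Optimization, Generalization and the Three-Way Trade-Off

Table 1 summarizes the results of this section.

| Method | Steps $T$ | CA distance | $R_{\rm opt}$ | $\Gamma_S$ |
|---|---|---|---|---|
| Static | $n^{1/2}$ | uncontrolled | $O(n^{-1/2})$ | $O(n^{-1/2})$ |
| MGDA | $n^{1/2}$ | $0$ | $O(n^{-1/2})$ | $\Omega(n^{-1/3})$ |
| MGDA | $n^{2/5}$ | $0$ | $O(n^{-2/5})$ | $O(n^{-2/5})$ |
| MGDA | $n^{1/3}$ | $0$ | $O(n^{-1/3})$ | $O(n^{-1/2})$ |

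*Table 1: Worst-case errors for fixed $M\ge2$, with logarithms omitted. MGDA uses unit steps and returns the iterate with the smallest $R_{\rm opt}$. No tuning of MGDA improves on population risk $n^{-2/5}$.*

### 3.1 Generalization under arbitrary dynamic weights

Let $L_T=\sum_{t<T}\|x_{t+1}-x_t\|$ be the length of a run.

**Theorem 3.1 (Generalization of dynamic weighting).** For every problem, with probability at least $1-1/n$, all runs and all $T\ge1$ simultaneously satisfy
$$\Gamma_S(x_T)\le C(1+L_T)\left(\sqrt{\frac{M\log^3n}{n}}+\frac{M\,T^{3/2}\log^3n}{n}\right).$$

The proof is in Appendix A. The theorem requires no stability of the rule that selects the weights.

### 3.2 Optimization error and the static benchmark

The next two propositions use standard arguments (compare Fliege et al., 2019; Hardt et al., 2016).

**Proposition 3.1.** MGDA with unit steps satisfies $\sum_{t\ge1}t\|d_t\|^2\le1$. Consequently,
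$$\min_{1\le t\le T}R_{\rm opt}(x_t)\le2/T,\qquad L_T\le\tfrac12+\sqrt{1+\log T}.$$

*Proof.* By (2.1) and smoothness, step $t$ decreases every objective by at least $\|d_t\|^2/2$. For $s<T$, apply (2.2) with $h=F_S\lambda_s$ and $y=x_T$:
$$\sum_{s<t<T}\|d_t\|^2\le\|x_s-x_T\|^2-\|x_{s+1}-x_T\|^2.$$
Summing over $s$ gives $\sum_{t<T}t\|d_t\|^2\le\|x_0-x_T\|^2\le1$. The length bound follows from Cauchy–Schwarz. ∎

We use one published fact (Lei, 2023; Chen et al., 2023, Proposition 3.2). Consider a scalar loss whose gradients at the output of an algorithm have norm at most $2$. If replacing one example changes each of these gradients by at most $\beta$, then
$$\mathbb E\|\nabla f_S(x)-\nabla f(x)\|\le4\beta+2/\sqrt n\quad\text{at the output }x. \tag{3.1}$$

**Proposition 3.2.** For any fixed $\lambda$, static weighting with unit steps and $T=\lceil\sqrt n\rceil$ has $\mathbb ER_{\rm pop}(x_T)\le C/\sqrt n$.

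*Proof.* Apply Proposition 3.1 to the single objective $F_S\lambda$. By non-expansiveness, $\|d_t\|$ is nonincreasing, so $\|\nabla F_S(x_T)\lambda\|\le2/T$. Non-expansiveness also shows that replacing one example moves $x_T$ by at most $4T/n$. Now apply (3.1) to $F_z\lambda$. ∎

No algorithm has a better worst-case rate, because the losses $\frac12(x-z)^2$ with $|z|\le1/2$ encode mean estimation.

### 3.3 A lower bound under conflict avoidance

Put $\delta_n=1/(n\log^3n)$.

**Theorem 3.2 (Conflict avoidance forces overfitting).** Let $n$ exceed an absolute constant, let $M\ge2$, and let $\epsilon\in[n^{-1/2},n^{-1/3}]$. There is a problem with $d\le Cn$ such that, with probability at least $1-1/\log^2n$, every iterate $x_t$ of every $\delta_n$-CA run satisfies at least one of

a) $\min\{R_{\rm opt}(x_t),R_{\rm pop}(x_t)\}\ge c\epsilon$;

b) $\displaystyle\min\{\Gamma_S(x_t),R_{\rm pop}(x_t)\}\ge\frac{c}{\log^2n}\min\left\{\frac1{n\epsilon^{3/2}},\frac1{(n\epsilon)^{2/3}}\right\}$.

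Alternative b) holds whenever $\sum_{s<t}\alpha_s\ge C/\epsilon$.

The proof is in Appendix B. We describe its mechanism for $T\approx1/\epsilon=n^{2/5}$.

Gradient descent can store a faint copy of the sample, in which each example contributes about $T/n$. This copy alone is harmless. The CA weights additionally write a checksum of about $T$ bits. Two distinct samples either differ in about $T$ examples or have very different checksums. In both cases their iterates are about $\sqrt T\cdot T/n$ apart or more. A smooth convex term can recognize the sample at this scale and move the model to a point that fits only the training examples.

**Remark 1.** Taking unit steps and $\epsilon=C/T$ gives $\Gamma_S(x_T)=\widetilde\Omega(T^{3/2}/n)$ for $Cn^{1/3}\le T\le n^{2/5}$. Thus MGDA itself attains the exponent $3/2$ in Theorem 3.1.

### 3.4 Optimization, generalization and conflict avoidance trade-off

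**Theorem 3.3 (The price of conflict avoidance).** For $M\ge2$ and all sufficiently large $n$,
$$\frac{c\,n^{-2/5}}{\log^2n}\ \le\ \inf_A\ \sup_{\text{problems}}\ \mathbb E\,R_{\rm pop}(A(S))\ \le\ C\Big(\frac Mn\Big)^{2/5}\log^2n.$$
The infimum is over dynamic weighting algorithms whose runs are $\delta_n$-CA. Exact MGDA attains the upper bound.

*Proof.* For the lower bound, take $\epsilon=n^{-2/5}$ in Theorem 3.2. Both alternatives give the claimed risk.

For the upper bound, let $T=\lceil(n/M)^{2/5}(\log n)^{-7/5}\rceil$. We may assume that the argument of the ceiling is at least $1$, since otherwise the bound is trivial. Run MGDA with unit steps and return the iterate among $x_1,\dots,x_T$ with the smallest $R_{\rm opt}$. Combine $R_{\rm pop}\le R_{\rm opt}+\Gamma_S$ with Proposition 3.1 and Theorem 3.1. The failure event contributes at most $2/n$. ∎

*Discussion of trade-off.* Consider three goals: optimization error $\widetilde O(n^{-1/2})$, generalization error $\widetilde O(n^{-1/2})$, and CA distance at most $\delta_n$. Rows 1, 2 and 4 of Table 1 achieve each pair. By Theorem 3.3, no dynamic weighting algorithm achieves all three.

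Theorem 3.2 also quantifies the failure. Choose $\epsilon$ larger than $n^{-1/2}$ by a suitable polylogarithmic factor. Then every $\delta_n$-CA iterate that meets the optimization goal has $R_{\rm gen}=\widetilde\Omega(n^{-1/3})$.

## 4 Application to Other MOL Algorithms

The lower bound covers MGDA with any line search over $(0,1]$, and with any solver that computes the direction to accuracy $\delta_n$. It also covers the regularized subproblem $\min_\lambda\|\nabla F_S(x)\lambda\|^2+\rho\|\lambda\|^2$ for $\rho\le\delta_n^2$. Indeed, by (2.1) its direction is within $\sqrt\rho$ of $d(x)$.

Some requirement on the accuracy is necessary. Computing the weights on a small pilot sample restores the optimal risk and still gives a polynomially small CA distance.

**Theorem 4.1 (Pilot weights).** For fixed $M$, there is a dynamic weighting algorithm with $\mathbb ER_{\rm pop}=O(n^{-1/2})$ whose run is $\widetilde O(n^{-1/12})$-CA with probability $1-O(n^{-1/2})$.

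The algorithm and proof are in Appendix C.

## 5 Related Works

**Theory of MOL.** Cortes et al. (2020) and Súkeník and Lampert (2022) bound generalization through the complexity of the hypothesis class. The closest work is Chen et al. (2023), whose question and risk measure we adopt. For their stochastic method, they prove risk $O(n^{-1/2})$ under strong convexity with nearly static weights, and slower upper bounds when the CA direction is tracked. Zhang et al. (2024), Huang and Chen (2026) and Chen (2026) sharpen the optimization theory. The first two also study a per-iterate CA distance, as we do. These results do not separate the population risks of dynamic and static weighting.

**Overfitting in convex learning.** Gradient descent can overfit nonsmooth convex losses (Amir et al., 2021; Schliserman et al., 2024; Burla and Livni, 2026). We borrow two devices from this literature. One is Feldman's (2016) family of nearly orthogonal directions. The other is to store the sample in the iterate and decode it into one of those directions, as in the last two papers. For smooth losses, the stability of gradient descent obstructs this decoding, and our ratchet is what overcomes the obstruction. The idea that a short checksum can defeat a subsequent stable computation appears for differential privacy in Rogers et al. (2016).

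**Algorithm stability.** Appendix A adapts the dyadic decomposition of Bousquet et al. (2020), Maurey's sampling argument (Pisier, 1981), and the comparison with population trajectories of Amir et al. (2022). For general stable algorithms, the tail bound that leads to $T^2/n$ in C3 is sharp (Dewasurendra, 2026). We improve on it by using the structure of gradient steps.

## 6 Conclusions, Limitations, and Future Work

For smooth convex objectives, accurate conflict avoidance raises the sample complexity from $\epsilon^{-2}$ to $\epsilon^{-5/2}$, up to logarithms. Two objectives suffice, and neither smaller steps nor early stopping removes the loss.

**Limitations.** The results concern full-batch updates and worst-case Pareto stationarity. The hard instance is artificial and requires large $n$. The lower bound does not cover small-batch methods such as MoDo, or methods that control the CA distance only on average.

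**Future work.** The optimal dependence on $M$ remains open. So does the CA accuracy at which the optimal rate is first lost, which we locate between roughly $n^{-1}$ and $n^{-1/12}$.

# Appendix

Auxiliary notation is local to each appendix. The symbol $\lesssim$ hides absolute constants.

## A Bounding the PS Generalization Error

**Organization of proof.** Lemma A.1 approximates an iterate by a short composition of maps. We then prove, by induction on time, that the gradient noise summed over a block of $b$ examples is of order $\sqrt b$.

### A.1 Sparsifying a trajectory

**Lemma A.1.** Let $t\le n$, and let $h_0,\dots,h_{t-1}$ be convex and $1$-smooth. For points $x_0=0,x_1,\dots,x_t$, put
$$L=\sum_{s<t}\|x_{s+1}-x_s\|,\qquad E=\sum_{s<t}\|x_{s+1}-x_s+\nabla h_s(x_s)\|.$$
For every integer $N\ge1$, some composition of at most $6N$ maps sends $0$ to within $3L/\sqrt N+5E$ of $x_t$. Each map has the form $I-\nabla h_s$ or $(I+k\nabla h_s)^{-1}$ with $k\in[n]$.

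*Proof.* Let $g_s=\nabla h_s(x_s)$ and $W=L+E\ge\sum_s\|g_s\|$. The case $W=0$ is trivial. Put
$$k_s=\min\{n,\lceil W/(N\|g_s\|)\rceil\},$$
with $k_s=n$ if $g_s=0$. Define a random sequence starting from $\hat x_0=0$. If $k_s=1$, apply $I-\nabla h_s$. Otherwise, independently, apply $(I+k_s\nabla h_s)^{-1}$ with probability $1/k_s$ and do nothing with the remaining probability. The expected number of maps is $\sum_s1/k_s\le1+N\le2N$.

Consider a step with $k=k_s\ge2$. Write $g=g_s$ and $\Delta=\hat x_s-x_s$, and write the proximal point as $\hat x_s-k\hat g$. Monotonicity of $\nabla h_s$ gives $\langle\hat g-g,\Delta-k\hat g\rangle\ge0$. Conditionally on $\hat x_s$,
$$\begin{aligned}
\mathbb E\|\hat x_{s+1}-(x_s-g)\|^2
&=\|\Delta\|^2+\|g\|^2-2\langle\hat g-g,\Delta\rangle-2\langle\hat g,g\rangle+k\|\hat g\|^2\\
&\le\|\Delta\|^2+\|g\|^2+2(k-1)\langle\hat g,g\rangle-k\|\hat g\|^2\\
&\le\|\Delta\|^2+k\|g\|^2 .
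\end{aligned}$$
Here $k\|g\|\le2W/N$. When $k_s=1$, non-expansiveness gives the bound $\|\Delta\|^2$. Induction with the triangle inequality in $L^2$ yields
$$\big(\mathbb E\|\hat x_t-x_t\|^2\big)^{1/2}\le W\sqrt{2/N}+E.$$
By Markov's inequality, more than $6N$ maps are used with probability at most $1/3$, and the error exceeds twice this bound with probability at most $1/4$. Some outcome avoids both events. ∎

### A.2 Proof of Theorem 3.1

Since $\Gamma_S\le4$ on the unit ball, we may assume $M,T\le n$. Put $\Lambda=M\log n$.

**Blocks.** Split $[n]$ recursively into nearly equal halves, down to singletons. Call the resulting sets *blocks*. There are fewer than $2n$ blocks, and the depth is $O(\log n)$. The parent $B^+$ of $B$ has size at most $3|B|$. For the root, set $B^+=B$. Define
$$Q_B=\frac1n\sum_{i\notin B}\delta_{z_i}+\frac{|B|}n\mathcal D,\qquad
\Xi_{B,m}(x)=\sum_{i\in B}\big(\nabla f_{z_i,m}(x)-\nabla f_m(x)\big).$$
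Then $\nabla f_{S,m}-\nabla f_{Q_B,m}=\Xi_{B,m}/n$.

**One concentration event.** Let $\mathcal G=\{\nu\in n^{-2}\mathbb Z^M:\nu\ge0,\ \|\nu\|_1\le1\}$. Let $\mathcal N_B(N)$ consist of the images of $0$ under compositions of at most $N$ maps
$$I-\nabla(F_{Q_B}\nu)\quad\text{or}\quad(I+k\nabla(F_{Q_B}\nu))^{-1},\qquad \nu\in\mathcal G,\ k\in[n].$$
There are $e^{O(N\Lambda)}$ such compositions. The points of $\mathcal N_B(N)\cup\mathcal N_{B^+}(N)$ depend only on examples outside $B$.

For $b$ independent centered vectors $X_i$ of norm at most $a$, McDiarmid's inequality gives
$$\Pr\Big(\Big\|\sum_iX_i\Big\|>a\sqrt b\,(1+\sqrt{2u})\Big)\le e^{-u}. \tag{A.1}$$
Each summand of $\Xi_{B,m}$ is $2$-Lipschitz. Condition on the examples outside $B$, apply (A.1), and take a union bound. With probability at least $1-1/n$,
$$\|\Xi_{B,m}(0)\|\lesssim\sqrt{|B|\Lambda},\qquad
\|\Xi_{B,m}(x)-\Xi_{B,m}(x')\|\lesssim\sqrt{|B|N\Lambda}\,\|x-x'\| \tag{A.2}$$
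for all $B$, $m$, $1\le N\le12n$ and $x,x'\in\mathcal N_B(N)\cup\mathcal N_{B^+}(N)$. The rest of the proof is deterministic on this event.

**Induction on time.** Fix a run and $T$. For constants chosen below, put
$$K=C_1(1+L_T)\sqrt\Lambda\log n\ge4,\qquad \sqrt{b_*}=\frac{c_1n}{T^{3/2}\sqrt\Lambda\log n}.$$
Call $B$ *small* if $|B|\le b_*$. We claim that
$$\|\Xi_{B,m}(x_t)\|\le K\sqrt{|B|}\quad\text{for all small }B,\text{ all }m,\text{ and all }t\le T. \tag{A.3}$$
Assume this at all times before $t$. Round $\alpha_s\lambda_s$ down to $\nu_s\in\mathcal G$. For small $B$, let $h_s=F_{Q_B}\nu_s$. Then, for $s<t$,
$$\|x_{s+1}-x_s+\nabla h_s(x_s)\|\le K\sqrt{|B|}/n+2M/n^2\le2K\sqrt{|B|}/n.$$
Put $E_B=2KT\sqrt{|B|}/n$. Let $x^B\in\mathcal N_B(T)$ result from the gradient steps on $h_0,\dots,h_{t-1}$. Non-expansiveness gives $\|x^B-x_t\|\le E_B$.

For $0\le j\le J=\lceil\log_2T\rceil$, Lemma A.1 gives $q_j\in\mathcal N_B(6\cdot2^j)$ with
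$$\|q_j-x_t\|\le3L_T2^{-j/2}+5E_B.$$
Apply (A.2) along the chain $0,q_0,\dots,q_J,x^B$. This yields
$$\|\Xi_{B,m}(x^B)\|\lesssim\sqrt{|B|\Lambda}\,\big(1+L_T\log n+E_B\sqrt T\big). \tag{A.4}$$

To return from $x^B$ to $x_t$, telescope over the blocks $D$ strictly inside $B$:
$$\begin{aligned}
\Xi_{B,m}(x_t)-\Xi_{B,m}(x^B)={}&\sum_{D\subsetneq B}\big[\Xi_{D,m}(x^D)-\Xi_{D,m}(x^{D^+})\big]\\
&+\sum_{i\in B}\big[\Xi_{\{i\},m}(x_t)-\Xi_{\{i\},m}(x^{\{i\}})\big].
\end{aligned}$$
Both $D$ and $D^+$ are small, so $\|x^D-x^{D^+}\|\le3E_D$. By (A.2), the term for $D$ has norm $O(|D|KT^{3/2}\sqrt\Lambda/n)$. Also, $\sum_D|D|\lesssim|B|\log n$, and the last sum has norm at most $4|B|KT/n$. Together with (A.4), this gives
$$\|\Xi_{B,m}(x_t)\|\le C_2\sqrt{|B|}\left((1+L_T)\sqrt\Lambda\log n+K\,\frac{\sqrt{|B|}\,T^{3/2}\sqrt\Lambda\log n}{n}\right),$$
where $C_2$ does not depend on $C_1$ or $c_1$. Taking $C_1\ge2C_2$ and $c_1=1/(2C_2)$ proves (A.3).

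**Conclusion.** If $b_*\ge n$, then (A.3) gives $\Gamma_S(x_T)\le K/\sqrt n$. If $1\le b_*<n$, the maximal small blocks partition $[n]$ and have size at least $b_*/3$. Summing (A.3) over them gives $\Gamma_S(x_T)\le K\sqrt{3/b_*}$. This last bound is trivial if $b_*<1$. Substituting $K$ and $b_*$ finishes the proof. ∎

## B Lower Bounding the PS Population Risk

**Organization of proof.** Section B.1 constructs the instance, and Section B.2 verifies the assumptions. Section B.3 follows an arbitrary CA run. Section B.4 proves Theorem 3.2.

It suffices to treat $M=2$, since repeating an objective does not change the convex hull of the gradients. All asymptotic notation is uniform in $\epsilon$, the sample and the run.

### B.1 The construction

**Parameters.** Put
$$\ell=\max\{\epsilon,(n\epsilon)^{-2/3}\},\qquad \mu=10\log n,\qquad \gamma=\frac1{n\epsilon\mu},\qquad \zeta=\frac{\ell\gamma}\mu,$$
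$$P=\lceil\log n\rceil,\qquad H=\Big\lfloor\frac1{2\ell P}\Big\rfloor,\qquad h=\Big\lfloor\frac H{8\log(4n+1)}\Big\rfloor,\qquad r=\frac{\gamma\sqrt h}3.$$
Then
$$n^{-2/5}\le\ell\le n^{-1/3},\qquad\gamma\le\frac{\ell^{3/2}}\mu,\qquad r=\Theta\Big(\frac1{n\epsilon\sqrt\ell\,\log^2n}\Big). \tag{B.1}$$
Thus $r$ has the order required in Theorem 3.2 b). We also fix $A=192\pi$ and $c_1=e^{-12}/(256A)$.

**Data and checksum.** Let $\mathcal D$ be uniform on $[2n]$. A sample has a count vector in
$$\mathcal K=\Big\{\kappa\in\mathbb Z_{\ge0}^{2n}:\sum_z\kappa_z=n\Big\},\qquad|\mathcal K|\le8^n.$$
There is a map $B:\mathcal K\to\{0,1\}^H$ such that $B(\kappa)$ and $B(\kappa')$ differ in at least $H/4$ positions whenever $0<\|\kappa-\kappa'\|_1\le h$. To see this, assign values greedily. Each $\kappa$ has fewer than $(4n+1)^h$ such neighbors. By Hoeffding's inequality, each neighbor excludes a fraction at most $e^{-H/8}\le(4n+1)^{-h}$ of the strings.

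**Coordinates.** The model is $x=(s,u,\omega,w,y)$.

| Coordinate | Role |
|---|---|
| $s\in\mathbb R$ | clock |
| $u\in\mathbb R^{2n}$ | faint copy $\gamma\kappa$ of the sample |
| $\omega\in\mathbb R^H$ | amplifies the checksum bits |
| $w\in\mathbb R^H$ | stores the amplified bits |
| $y\in\mathbb R^{d'}$ | overfits |

Define the closed convex sets
$$E_\kappa=\{(u,w):u=\gamma\kappa,\ \ w_j\ge c_1\gamma\text{ if }B_j(\kappa)=1,\ \ w_j\le c_1\gamma/2\text{ if }B_j(\kappa)=0\}.$$
They are pairwise at distance at least $3r=\gamma\sqrt h$. If $\|\kappa-\kappa'\|_1>h$, the $u$ coordinates give this, because the entries are integers. Otherwise the $w$ coordinates give distance at least $c_1\gamma\sqrt H/4$, which suffices because $H/h\to\infty$.

**Cutoff functions.** Fix a smooth nondecreasing $\chi$ that is zero on $(-\infty,0]$, positive on $(0,\infty)$, and one on $[1,\infty)$. For a closed convex set $E$, let
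$$b_{E,\rho}(\cdot)=\chi\big(2-\operatorname{dist}(\cdot,E)^2/\rho^2\big).$$
Within distance $\rho$ of $E$, this function equals one and has zero gradient. It vanishes beyond distance $\sqrt2\rho$. Its gradient has norm $O(1/\rho)$ and Lipschitz constant $O(1/\rho^2)$, in every dimension.

For unit vectors $v_\kappa\in\mathbb R^{d'}$ chosen below, set
$$\beta_j(u)=\sum_\kappa B_j(\kappa)\,b_{\{\gamma\kappa\},\gamma/4}(u),\qquad
\Phi(u,w)=\sum_\kappa b_{E_\kappa,r}(u,w)\,v_\kappa.$$
In each sum the supports are disjoint.

**The decoder.** Let $G(s)=\chi(4s-8)\chi(12-4s)$. Let $\Psi(\xi)=\int_{-\infty}^{\|\xi\|-2/3}\chi$. The function $\Psi$ is convex and smooth, and its gradient and Hessian are bounded by absolute constants. Put
$$\Pi(x)=c_0r^2\,\Psi\big(G(s)\Phi(u,w)-y/r\big).$$
The first and second derivatives of $G\Phi$ are $O(1/r)$ and $O(1/r^2)$. By the chain rule and convexity of $\Psi$, we can fix an absolute $c_0\in(0,1]$ such that, almost everywhere,
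$$-\tfrac12\big(\xi_s^2+\|\xi_u\|^2+\|\xi_w\|^2\big)\le\nabla^2\Pi[\xi,\xi]\le\|\xi\|^2. \tag{B.2}$$
This choice does not depend on the unit vectors.

Let $c_2=c_0\chi(1/6)/12$. Choose the $v_\kappa$ so that $\langle v_\kappa,v_{\kappa'}\rangle\le c_2/2$ for $\kappa\ne\kappa'$. Normalized random sign vectors achieve this with $d'=O(n)$, by Hoeffding's inequality. Define
$$C_z=\operatorname{conv}\big(\{0\}\cup\{rv_\kappa:\kappa_z\ge1\}\big).$$

**The ratchet.** Write $\sigma=(s-1)/\ell$. For $j\in[H]$, *slot $j$* is the interval $(j-1)P<\sigma<jP$. All slots lie within $1<s<3/2$. Let
$$p_j(\sigma)=\chi\big(\sigma-(j-1)P\big)\,\chi(jP-\sigma)\,\frac{3+\sin A\sigma}{16}\in[0,\tfrac14].$$
Fix a smooth function $\theta$ such that $\theta(t)=t$ on $[-1,1]$, $\theta$ and $\theta'$ are bounded, and $|\theta''|\le1$. Put
$$\varphi(x)=-\frac\gamma\ell\Big[\zeta\sigma+\sum_{j=1}^Hp_j(\sigma)\big(\gamma\theta(\omega_j/\gamma)+\zeta\beta_j(u)\big)\Big].$$

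**The losses.** With $(\cdot)_+$ taken coordinatewise, define
$$\begin{aligned}
g&=\tfrac12(s-4)^2+\tfrac\mu2\|u\|^2+\tfrac12\|w\|^2+\tfrac1{2\ell}\|\omega\|^2+\tfrac1{2\ell}\|(\omega-w)_+\|^2+\Pi,\\
f_{z,1}&=\epsilon g-u_z+\tfrac12\operatorname{dist}(y,C_z)^2+\tfrac12(\|x\|-6)_+^2,\\
f_{z,2}&=f_{z,1}+\epsilon\varphi .
\end{aligned}$$
The total dimension is $O(n)$.

### B.2 Convexity, smoothness and normalization

**Lemma B.1.** For large $n$, both losses are convex and $O(1)$-smooth, and $f_{z,m}(x)\ge f_{z,m}(0)$ for $\|x\|\ge14$.

*Proof.* All gradients are locally Lipschitz, so almost-everywhere Hessian bounds suffice. The first four terms of $g$ have Hessian form at least
$$\mathcal Q(\xi)=\xi_s^2+\|\xi_u\|^2+\|\xi_w\|^2+\|\xi_\omega\|^2/\ell.$$
At most one slot contributes to the derivatives of $\varphi$ at any point. By (B.1), its nonzero Hessian blocks have the following norms:
$$ss:\ O(\gamma^2/\ell^3)=o(1),\qquad su:\ O(\zeta/\ell^2)=o(1),\qquad uu:\ O(\zeta/(\ell\gamma))=o(1),$$
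$$s\omega:\ O(\gamma/\ell^2)=o(\ell^{-1/2}),\qquad\omega\omega:\ \text{at most }1/(4\ell).$$
Hence $|\nabla^2\varphi[\xi,\xi]|\le\mathcal Q(\xi)/2$. By (B.2), $\nabla^2\Pi[\xi,\xi]\ge-\mathcal Q(\xi)/2$. All other terms are convex, so both losses are convex. Their smoothness is $O(1+\epsilon\mu+\epsilon/\ell)=O(1)$.

Without the term $\frac12(\|x\|-6)_+^2$, each loss is still convex and has gradient norm at most $2$ at the origin. Therefore
$$f_{z,m}(x)-f_{z,m}(0)\ge-2\|x\|+\tfrac12(\|x\|-6)_+^2,$$
which is nonnegative for $\|x\|\ge14$. ∎

Fix an absolute $L_0\ge(A+9)^2$ that bounds the smoothness. The problem in Theorem 3.2 has losses $f_{z,m}(14\,\cdot)/(196L_0)$, which satisfy Assumptions 1 and 2.

We analyze it in the original coordinates. There the step sizes are $\alpha_t/L_0$, all gradients are larger by the factor $14L_0$, and the CA tolerance is $14L_0\delta_n$. Put
$$\eta_t=\epsilon\alpha_t/L_0,\qquad a_t=\eta_t/\ell\le(A+9)^{-2}.$$

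### B.3 The trajectory

From now on, $\kappa$ is the count vector of $S$ and $B_j=B_j(\kappa)$. Since $\mathbb E\|\kappa\|^2\le3n/2$,
$$\Pr(\gamma\|\kappa\|>1)\le\tfrac32n\gamma^2\le1/\log^2n.$$
Assume $\gamma\|\kappa\|\le1$, and fix any $\delta_n$-CA run. Call a point *regular* if

1. $\|x\|\le6$, and $y=\tau rv_\kappa$ for some $\tau\in[0,1/2]$;
2. $s\ge1$ implies $\|u-\gamma\kappa\|\le\gamma/4$;
3. $2\le s\le3$ implies $(\gamma\kappa,w)\in E_\kappa$.

**Lemma B.2.** Every iterate is regular.

*Proof.* The origin is regular. Assume that all iterates before $x_t$ are regular. Every step considered in this proof precedes $x_t$.

**Step 1: the updates.** At a regular point, the last two terms of $f_{z,1}$ have zero gradient for every training example. If $s\ge1$, then $\beta_j=B_j$ and $\nabla\beta_j=0$. If $s<1$, all $p_j$ vanish. Also, $G\Phi=Gv_\kappa$, with zero derivative in $(u,w)$. Finally, $\partial_s\varphi=O(\gamma^2/\ell^2)$ and $\partial_s\Pi=O(r^2)$ are both $o(1)$.

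Let $\lambda\in[0,1]$ be the weight of the second objective. One step is therefore
$$\begin{aligned}
s^+&=s+\eta\,(4-s+o(1)),\\
u^+-\gamma\kappa&=(1-\eta\mu)(u-\gamma\kappa),\\
\omega_j^+&=\omega_j+a(U_j-D_j),\\
w_j^+&=(1-\eta)w_j+a(\omega_j-w_j)_+,\\
\tau^+&=\tau+\eta c_0\,\chi(G(s)-\tau-2/3),
\end{aligned}\tag{B.3}$$
where $y^+=\tau^+rv_\kappa$ and
$$U_j=\lambda\gamma p_j\theta'(\omega_j/\gamma),\qquad D_j=\omega_j+(\omega_j-w_j)_+.$$

These updates preserve $0\le\omega_j,w_j\le\gamma/4$. Hence $U_j=\lambda\gamma p_j$ and $\omega_j\le D_j\le2\omega_j$. The coefficient $\tau$ never decreases, and it increases only while it is below $1/3$. So $\tau\le1/2$.

The clock stays in $[0,5]$. Its increment lies in $[\eta/2,5\eta]$ when $s\le3$, and in $[\eta,4\eta]$ when $1\le s\le2$. Once $s\ge3$, all later values exceed $3$.

We also have $\|u\|\le\gamma\|\kappa\|\le1$. Thus $\|x_t\|^2\le26+H\gamma^2+r^2<36$, which completes condition 1. If $s_t\ge1$, the preceding values of $\eta$ sum to at least $1/5$. Then $\|u_t-\gamma\kappa\|\le e^{-\mu/5}\gamma n\le\gamma/4$, which is condition 2.

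**Step 2: the CA weight.** In slot $j$, write $p=p_j(\sigma)$, $p'=p_j'(\sigma)$ and $q=\omega_j+\zeta B_j$. Only two coordinates of $\nabla\varphi$ can be nonzero:
$$\partial_s\varphi=-\gamma(\zeta+p'q)/\ell^2,\qquad\partial_{\omega_j}\varphi=-\gamma p/\ell.$$
The corresponding coordinates of $\nabla f_{S,1}/\epsilon$ are $s-4$ and $D_j/\ell$. Minimizing $\|\nabla f_{S,1}+\lambda\epsilon\nabla\varphi\|$ over $\lambda\in[0,1]$ shows that the exact CA value of $U_j$ is
$$U^*=\min\Big\{\gamma p,\ \frac{p\,N_+}{p^2+(\zeta+p'q)^2/\ell^2}\Big\},\qquad N=pD_j-(4-s)(\zeta+p'q). \tag{B.4}$$
The $\omega_j$ coordinate of the CA error is $\epsilon(U_j-U^*)/\ell$. Since $\ell/(n\epsilon)=\zeta\mu^2$,
$$|U_j-U^*|\le\delta':=14L_0\delta_n\ell/\epsilon=O(\zeta/\log n). \tag{B.5}$$
Outside slot $j$, we have $U_j=0$.

**Step 3: a zero bit stays small.** Suppose $B_j=0$ and $\omega_j\le\delta'$. In slot $j$ we have $N\le-2\zeta+O(\delta')<0$, so $U^*=0$. Thus $U_j\le\delta'$ both inside and outside the slot, and
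$$\omega_j^+\le(1-a)\omega_j+a\delta'\le\delta'.$$
Since $w_j^+\le\max\{w_j,\omega_j\}$, induction gives $w_j\le\delta'\le c_1\gamma/2$ throughout.

**Step 4: a one bit is amplified.** Suppose $B_j=1$ and $2\le s_t\le3$. The run has crossed the *core* $[(j-1)P+1,jP-1]$ of slot $j$. We claim that $q>\gamma/(2A)$ at some iterate in the core. Suppose not.

On the core, $p\in[1/8,1/4]$ and $p'=(A/16)\cos A\sigma$. Put
$$\varrho(\sigma)=\tfrac A{16}(-\cos A\sigma)_+.$$
Since $2\le4-s\le3$, we have $N_+\ge2\varrho q-3\zeta$. The denominator in (B.4) is at most $2p^2$, because $\gamma/\ell=o(1)$. Therefore
$$U^*\ge\min\{\gamma/8,\ 4\varrho q-6\zeta\}=4\varrho q-6\zeta,$$
where the equality uses $q\le\gamma/(2A)$. Now (B.5), $\delta'\le\zeta\le q$ and $D_j\le2q$ give
$$q^+\ge q\,\big(1+a(4\varrho(\sigma)-9)\big).$$

We have $a(A+9)^2\le1$, and $\log(1+b)\ge b-b^2$ for $|b|\le1/2$. Hence $\log(q^+/q)\ge a(4\varrho(\sigma)-10)$. Moreover, $\sigma^+-\sigma\in[a,4a]$ and $\varrho$ is $(A^2/16)$-Lipschitz. Thus $\int_\sigma^{\sigma^+}\varrho\le a(4\varrho(\sigma)+1)$, and
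$$\log(q^+/q)\ge\int_\sigma^{\sigma^+}(\varrho-11).$$

The integral of $\varrho$ over any unit interval is $A/(16\pi)=12$. The steps that start in the core cover an interval of length at least $P-3$. After these steps,
$$q\ge\zeta e^{P-14}\ge e^{-14}n\zeta>\gamma.$$
This contradicts $q\le\gamma/4+\zeta$ and proves the claim. In particular, $\omega_j\ge\bar\omega:=\gamma/(4A)$ at some iterate with $s\le3/2$.

**Step 5: the bit is stored.** From that iterate, take steps until their values of $a$ first sum to at least $1/8$. This sum is at most $1/4$. The clock advances by $O(\ell)$ during these steps, so they end before $s$ reaches $2$.

Throughout these steps $\omega_j\ge\bar\omega/2$, because $\omega_j^+\ge(1-2a)\omega_j$. While $w_j\le\bar\omega/4$, each step increases $w_j$ by at least
$$a(1-\ell)\bar\omega/4\ge a\bar\omega/8.$$
So $w_j$ reaches $\bar\omega/64$.

Afterwards $w_j^+\ge e^{-2\eta}w_j$. Since $s_t\le3$, all preceding values of $\eta$ sum to at most $6$. Hence, at time $t$,
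$$w_j\ge e^{-12}\bar\omega/64=c_1\gamma.$$
Together with Step 3, this proves condition 3. ∎

### B.4 Proof of Theorem 3.2

By Lemma B.2, the updates (B.3) hold for the entire run.

Suppose $s_t\le3$. Then $\partial_sf_{z,m}(x_t)\le-\epsilon/2$ for every $z$ and both $m$. Every convex combination of empirical or population gradients has norm at least $\epsilon/2$. This is alternative a).

Suppose $s_t>3$. The steps that started with $s\in[9/4,11/4]$ have $G(s)=1$. Their values of $\eta$ sum to at least $1/10-o(1)\ge1/12$. While $\tau\le1/6$, each of them increases $\tau$ by at least $\eta c_0\chi(1/6)$. Since $\tau$ never decreases, $\tau_t\ge c_2$.

At $x_t$ we have $G=0$ and $\tau\le1/2$, so $\nabla_y\Pi=0$. Hence, for both objectives,
$$\nabla_yf_{z,m}(x_t)=y_t-\operatorname{proj}_{C_z}(y_t).$$
This vector is zero if $\kappa_z\ge1$, and in particular $\nabla_yf_{S,m}(x_t)=0$. If $\kappa_z=0$, every point of $C_z$ has inner product at most $c_2r/2$ with $v_\kappa$. In that case
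$$\langle\nabla_yf_{z,m}(x_t),v_\kappa\rangle\ge c_2r/2.$$
At least half of the $2n$ values of $z$ are absent from the sample. Therefore
$$\langle\nabla_yf_m(x_t),v_\kappa\rangle\ge c_2r/4\qquad(m=1,2).$$
Both $R_{\rm pop}(x_t)$ and $\Gamma_S(x_t)$ are at least $c_2r/4$. By (B.1), this is alternative b).

Finally, $s_t>3$ whenever the preceding step sizes $\alpha$ sum to more than $6L_0/\epsilon$. Passing to the normalized problem divides all the error bounds by $14L_0$. ∎

## C Proof of Theorem 4.1

**The algorithm.** Let $S'$ consist of the first $n'=\lceil\sqrt n\rceil$ examples, and let $T'=\lceil n^{1/12}\rceil$. Run MGDA with unit steps on $S'$, obtaining $x'_t,\lambda'_t,d'_t$. By Proposition 3.1, choose $\hat t\le T'$ with $\|d'_{\hat t}\|\le2/T'$. Then take $\hat t+n'$ unit steps on $S$ with weights $\lambda_t=\lambda'_{\min\{t,\hat t\}}$, and output the last iterate $x$.

**Risk.** The last $n'$ steps are static. The argument of Propositions 3.1 and 3.2, started at a point of the unit ball, gives $\|\nabla F_S(x)\lambda'_{\hat t}\|\le4/n'$. Conditionally on $S'$, all weights are fixed. Replacing one of the other examples then moves $x$ by at most $4(\hat t+n')/n$. Apply (3.1) to these $n-n'$ examples. Including $S'$ changes the empirical gradient by at most $4n'/n$. Thus $\mathbb ER_{\rm pop}(x)=O(n^{-1/2})$.

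**CA distance.** Let $y_t$ be the population trajectory with the same weights. It depends only on $S'$. Apply Theorem 3.1 and Proposition 3.1 to $S'$, and (A.1) to the remaining examples. With probability $1-O(n^{-1/2})$, all $t\le\hat t$ satisfy
$$\Gamma_{S'}(x'_t)=\widetilde O(n^{-1/4}),\qquad\Gamma_S(y_t)=\widetilde O(n^{-1/2}).$$
Non-expansiveness gives
$$\|x'_t-y_t\|\le\sum_{s<t}\Gamma_{S'}(x'_s),\qquad\|x_t-y_t\|\le\sum_{s<t}\Gamma_S(y_s).$$
Hence corresponding columns of $\nabla F_S(x_t)$ and $\nabla F_{S'}(x'_t)$ differ by at most some $e_n=\widetilde O(n^{-1/6})$.

For $t\le\hat t$, it follows that $\|d_t\|\le\|d'_t\|+e_n\le\|d(x_t)\|+2e_n$. By (2.1), $\|d_t-d(x_t)\|^2\le8e_n$. For $t>\hat t$, the weights are constant, so (2.1) and non-expansiveness give
$$\|d_t-d(x_t)\|\le\|d_t\|\le\|d_{\hat t}\|\le2/T'+e_n.$$
In both cases the CA distance is $\widetilde O(n^{-1/12})$. ∎
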